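\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,mathtools}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\tr}{tr}

\title{A test-function proof of the short-time entropy bounds for linearized Fokker-Planck equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the bounds of Zeng, Wan, Wang, Nobile and Zhou on the relative entropy and the total variation distance between the transition law of a diffusion and that of its linearization. One explicit test function, built from Gaussian integrals, is inserted into the Fokker-Planck equation, and a square is completed. The argument needs no stochastic calculus, no time discretization, and no regularity or uniqueness theory for the equation. It gives half of the original constants and allows drifts whose derivatives grow polynomially. We also give a short proof of the companion result that Knothe-Rosenblatt maps converge to the identity.
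\end{abstract}

\section{Introduction}

The transition law of a diffusion solves a Fokker-Planck equation (FPE) with a Dirac initial condition. This law is rarely explicit, but for a short time it stays close to the Gaussian law obtained by linearizing the drift at the initial state. Zeng, Wan, Wang, Nobile and Zhou \cite{ZWWNZ} take this Gaussian as the base distribution of a conditional normalizing flow. Their main theoretical result \cite[Proposition~2]{ZWWNZ} bounds the relative entropy and the squared total variation distance between the two laws by the integrated squared difference of the drifts. The bound is $\mathcal{O}(t^2)$ if the drift has a bounded gradient, and $\mathcal{O}(t^3)$ if it also has a bounded Hessian. The rates come from Taylor's formula, so the difficulty lies in the entropy inequality.

There are three usual ways to obtain such an inequality. The first, taken in \cite{ZWWNZ}, is to quote the general estimate of Bogachev, R\"ockner and Shaposhnikov \cite[Theorem~1.1]{BRS16}. The second is Girsanov's theorem, which Sanz-Alonso and Stuart \cite[Lemma~2.1 and Theorem~2.2]{SS} applied to linearized small-noise diffusions. The computation is short once the change of measure on path space is granted. Justifying that change takes It\^o calculus, uniqueness in law, and a Novikov-type or localization argument, since the difference of the drifts is unbounded; see, e.g., \cite[Lemma~4.11]{Bir}. The third is to apply the chain rule for relative entropy to two Euler schemes \cite[Lemma~4.1]{SS}, and then to use convergence of the schemes and lower semicontinuity; see \cite{AC} for related discrete-time arguments. The last two approaches concern laws of processes. To apply them to a given solution of the FPE, one also needs a uniqueness theorem or a superposition principle \cite{BRS21}.

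The idea closest to ours is the logarithmic transformation of Fleming \cite{Fle}, which Sheu \cite{She} used to estimate transition densities. There one takes the logarithm of a solution of the backward equation with the \emph{original} drift and completes a square, which requires a sufficiently regular solution of that equation.

In this work, we instead take the exponential of a solution of the backward equation with the \emph{linearized} drift. This has two consequences.

First, the solution is a Gaussian integral, so its regularity can be read off from a formula. The original drift enters only through a pointwise inequality, and the unknown law enters only through one use of the weak form of the FPE.

Second, the exponential $e^u$ can be replaced by $(1+u/n)_+^n$. This keeps the pointwise inequality and makes the test function compactly supported. There are therefore no cutoff errors to estimate, and no moments of the unknown law are needed. Beyond calculus and basic measure theory, the only result we quote is Pinsker's inequality.

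We also treat \cite[Proposition~4]{ZWWNZ}, which turns convergence in total variation into convergence of Knothe-Rosenblatt (KR) maps and has the longest proof in that paper. Convergence of these maps in measure goes back to Bogachev, Kolesnikov and Medvedev \cite[Theorem~2.2]{BKM}; see also \cite{Ale}. Beiglb\"ock, Pammer and Posch \cite[Theorem~1.4]{BPP} prove a stronger statement using the adapted Wasserstein distance. We keep the standard quantile representation, as in \cite{BPP}, and the induction with a continuous approximation, as in \cite{ZWWNZ}. Working at one threshold at a time then reduces the inductive step to a triangle inequality.

Section~\ref{sec:setup} sets up the problem and restates entropy bounds in terms of test functions. Section~\ref{sec:main} presents the two results, and Section~\ref{sec:conclusion} discusses their scope. The Appendix contains all proofs.

\section{Problem setup and dual formulation}\label{sec:setup}

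Let $\bm{f}_\nu:\R^d\to\R^d$ be differentiable, and let $\bm{g}\in\R^{d\times m}$ be a constant matrix for which $\bm{G}=\frac12\bm{g}\bm{g}^\top$ is positive definite. The FPE associated with $\mathrm{d}\bm{X}_t=\bm{f}_\nu(\bm{X}_t)\dd t+\bm{g}\dd\bm{W}_t$, $\bm{X}_0=\bx_0$, is
\begin{equation}\label{eq:FPE}
\partial_t\nu_t=\cL_\nu^*\nu_t,\qquad \nu_0=\delta_{\bx_0},\qquad\text{where}\quad \cL_\nu w=\bm{f}_\nu\cdot\nabla w+\tr(\bm{G}\nabla^2w).
\end{equation}
We understand it in the usual weak sense. A solution is a Borel family of probability measures $\{\nu_t\}_{t\in[0,t_f]}$ such that
\begin{equation}\label{eq:weak}
\int w(\cdot,t)\dd\nu_t-w(\bx_0,0)=\int_0^t\!\!\int(\partial_s+\cL_\nu)w\dd\nu_s\dd s
\end{equation}
for every $t\in(0,t_f]$ and every compactly supported $w\in C^{2,1}(\R^d\times[0,t])$. This includes classical probability density solutions and the law of $\bm{X}_t$.

The linearized drift is $\bm{f}_\sigma(\bx)=\bm{f}_\nu(\bx_0)+\bm{A}(\bx-\bx_0)$ with $\bm{A}=\nabla\bm{f}_\nu(\bx_0)$, and $\cL_\sigma$ is the operator in \eqref{eq:FPE} with $\bm{f}_\sigma$ in place of $\bm{f}_\nu$. As in \cite{ZWWNZ}, the linearized law is $\sigma_t=\mathcal{N}(\bm{m}_t(\bx_0),\bm{\Sigma}_t)$, where
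\begin{equation}\label{eq:meancov}
\bm{m}_t(\bx)=\bx+\int_0^te^{s\bm{A}}\bm{f}_\sigma(\bx)\dd s,\qquad
\bm{\Sigma}_t=2\int_0^te^{s\bm{A}}\bm{G}e^{s\bm{A}^\top}\dd s .
\end{equation}

Identity \eqref{eq:weak} gives information about integrals of smooth functions. The next statement, which is one half of the classical Donsker-Varadhan formula \cite[Lemma~1.4.3]{DE}, converts such information into an entropy bound.

\begin{proposition}\label{prop:dual}
Let $\sigma,\nu$ be probability measures on $\R^d$, and let $J\in[0,\infty)$. If
\begin{equation}\label{eq:dual}
\exp\left(\int\varphi\dd\sigma-J\right)\le\int e^{\varphi}\dd\nu\qquad\text{for all }\varphi\in C_b^\infty(\R^d),
\end{equation}
then $H(\sigma\mid\nu)\le J$.

A proof is included in Appendix~\ref{app:dual}.
\end{proposition}

\subsection{Notation}
Integrals without a domain are over $\R^d$, and $v_\pm=\max\{\pm v,0\}$. The space $C_b^\infty$ consists of the smooth functions that are bounded together with each of their derivatives. A function is in $C^{2,1}$ if it has two continuous derivatives in space and one in time. We set $H(\sigma\mid\nu)=\int\log(\mathrm{d}\sigma/\mathrm{d}\nu)\dd\sigma$ if $\sigma\ll\nu$, and $H(\sigma\mid\nu)=\infty$ otherwise. With $\|\nu-\sigma\|_{\TV}=\sup_B|\nu(B)-\sigma(B)|$, Pinsker's inequality \cite[Lemma~2.5]{Tsy} reads
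\begin{equation}\label{eq:pinsker}
\|\nu-\sigma\|_{\TV}^2\le\tfrac12H(\sigma\mid\nu).
\end{equation}
Finally, $\bx_{<k}=(x_1,\dots,x_{k-1})$, and a function of the empty vector $\bx_{<1}$ is a constant.

\section{The linearized transition law}\label{sec:main}

\subsection{How close is it to the original law?}

Our main statement contains \cite[Proposition~2]{ZWWNZ}. That result assumes bounded derivatives and has the constants $\frac12$ and $\frac14$ in place of $\frac14$ and $\frac18$.

\begin{proposition}\label{prop:main}
Assume that $\nabla\bm{f}_\nu$ has at most polynomial growth, and let $\{\nu_t\}_{t\in[0,t_f]}$ be any solution of \eqref{eq:FPE}. For every $t\in(0,t_f]$,
\begin{align}
H(\sigma_t\mid\nu_t)&\le\frac14\int_0^t\!\!\int\left|\bm{G}^{-1/2}(\bm{f}_\sigma-\bm{f}_\nu)\right|^2\dd\sigma_s\dd s,\label{eq:KL}\\
\|\nu_t-\sigma_t\|_{\TV}^2&\le\frac18\int_0^t\!\!\int\left|\bm{G}^{-1/2}(\bm{f}_\sigma-\bm{f}_\nu)\right|^2\dd\sigma_s\dd s.\label{eq:TV}
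\end{align}
The right-hand sides are $\mathcal{O}(t^2)$ as $t\to0$. They are $\mathcal{O}(t^3)$ if, in addition, $\nabla^2\bm{f}_\nu$ exists and has at most polynomial growth.

The proof is given in Appendix~\ref{app:main}.
\end{proposition}

The mechanism is a single identity. Put $\bm{r}=\frac12\bm{G}^{-1/2}(\bm{f}_\nu-\bm{f}_\sigma)$. If $u\in C^{2,1}$ solves $(\partial_s+\cL_\sigma)u=|\bm{r}|^2$, then
\[
(\partial_s+\cL_\nu)e^u=e^u\left|\bm{r}+\bm{G}^{1/2}\nabla u\right|^2\ge0 .
\]
If $w=e^u$, with $u(\cdot,t)=\varphi$, were allowed in \eqref{eq:weak}, we would obtain \eqref{eq:dual} at once. The proof makes this test function admissible without losing the sign.

Two points about the statement deserve mention. Applied with $\bm{f}_\nu=\bm{f}_\sigma$, it shows that every solution of the linearized FPE equals $\sigma_t$, so nothing is lost by defining $\sigma_t$ through \eqref{eq:meancov}. It also covers the cubic drift in the experiment of \cite[Section~6.2]{ZWWNZ}, whose gradient is unbounded.

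\subsection{Why do close laws give a map close to the identity?}

For a probability measure $\rho$ on $\R^d$, let $F_k^\rho(\cdot\mid\by)$ be a regular conditional distribution function of $x_k$ given $\bx_{<k}=\by$, and let $Q_k^\rho(v\mid\by)=\inf\{a:F_k^\rho(a\mid\by)\ge v\}$. The KR map $T=(T^1,\dots,T^d)$ from an absolutely continuous measure $\mu$ to a measure $\nu$ is defined $\mu$-a.e.\ by the recursion
\begin{equation}\label{eq:KR}
T^k(\bx)=Q_k^\nu\left(F_k^\mu(x_k\mid\bx_{<k})\;\middle|\;T^1(\bx),\dots,T^{k-1}(\bx)\right).
\end{equation}
The following is \cite[Proposition~4]{ZWWNZ}, without the assumption that the $\nu_i$ are absolutely continuous.

\begin{proposition}\label{prop:KR}
Let $\mu,\nu_1,\nu_2,\dots$ be probability measures on $\R^d$ with finite second moments, where $\mu$ is absolutely continuous. If $\|\nu_i-\mu\|_{\TV}\to0$ and $\int|\bx|^2\dd\nu_i\to\int|\bx|^2\dd\mu$, then the KR maps $T_i$ from $\mu$ to $\nu_i$ converge to the identity in $L^2(\mu)$.

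The proof is given in Appendix~\ref{app:KR}.
\end{proposition}

\section{Conclusion}\label{sec:conclusion}

We derived the short-time bounds of \cite{ZWWNZ} directly from the weak form of the FPE, and we shortened the proof that the KR maps converge. The first simplification comes from differentiating only the explicit Gaussian semigroup. It uses the fact that one of the two drifts is affine, so it does not replace the general theorem of \cite{BRS16} or the path-space identity given by Girsanov's theorem. The constant $\frac14$ in \eqref{eq:KL} is the one that Girsanov's theorem gives \cite{SS}, and we do not claim it as new.

\appendix

\section{Proof of Proposition~\ref{prop:dual}}\label{app:dual}

\begin{proof}
Every bounded Borel function is the $(\sigma+\nu)$-a.e.\ limit of a uniformly bounded sequence in $C_b^\infty$. By dominated convergence, \eqref{eq:dual} therefore holds for all bounded Borel $\varphi$. Let $p_\sigma,p_\nu$ be the densities with respect to $\sigma+\nu$, and put
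\[
\ell=\log(p_\sigma/p_\nu)\in[-\infty,\infty],\qquad \varphi_N=\max\{-N,\min\{\ell,N\}\}.
\]
Since $e^{\varphi_N}p_\nu\le p_\sigma+e^{-N}p_\nu$, we get $\int\varphi_N\dd\sigma\le J+\log(1+e^{-N})$. Since $p_\sigma\ell_-\le p_\nu$, the function $\ell_-$ is $\sigma$-integrable. Monotone convergence for the positive and negative parts now gives $\int\varphi_N\dd\sigma\to\int\ell\dd\sigma=H(\sigma\mid\nu)$.
\end{proof}

\section{Proofs for Section~\ref{sec:main}}

\subsection{Proof of Proposition~\ref{prop:main}}\label{app:main}

We first recall Kolmogorov's formula for the linearized backward equation. Let $h$ be smooth, with $h$ and each of its derivatives of at most polynomial growth. Put $P_\tau h(\bx)=\E\,h(\bm{m}_\tau(\bx)+\bm{\Sigma}_\tau^{1/2}\bm{\xi})$, where $\bm{\xi}$ is a standard Gaussian vector. Then
\begin{equation}\label{eq:backward}
P_\tau h(\bx)\in C^{2,1}(\R^d\times[0,\infty)),\qquad \partial_\tau P_\tau h=\cL_\sigma P_\tau h,\qquad P_0h=h,\qquad P_\tau h(\bx_0)=\int h\dd\sigma_\tau .
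\end{equation}
To check this, differentiate the Gaussian integral with respect to its mean and covariance, which gives
\[
\partial_\tau P_\tau h=\partial_\tau\bm{m}_\tau\cdot P_\tau\nabla h+\tfrac12\tr\left(\partial_\tau\bm{\Sigma}_\tau\,P_\tau\nabla^2h\right)
=e^{\tau\bm{A}}\bm{f}_\sigma\cdot P_\tau\nabla h+\tr\left(e^{\tau\bm{A}}\bm{G}e^{\tau\bm{A}^\top}P_\tau\nabla^2h\right).
\]
This equals $\cL_\sigma P_\tau h$ because $\nabla\bm{m}_\tau=e^{\tau\bm{A}}$. All the derivatives involved are continuous up to $\tau=0$ by dominated convergence.

\begin{proof}
Put $\bm{r}=\frac12\bm{G}^{-1/2}(\bm{f}_\nu-\bm{f}_\sigma)$ and $c=|\bm{r}|^2$, so that $J_t=\int_0^t\!\int c\dd\sigma_s\dd s<\infty$ is the right-hand side of \eqref{eq:KL}. We verify \eqref{eq:dual} for $\sigma_t$, $\nu_t$ and $J_t$. Adding a constant to $\varphi$ multiplies both sides by the same factor, so we may assume that $\varphi\le-1$.

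\smallskip\noindent\emph{The test function.}
By the mean value inequality, there is a polynomial $q$ with $|c(\by)-c(\bx)|\le q(\bx)|\by-\bx|$ whenever $|\by-\bx|\le1$. Let $\varepsilon\in(0,1)$, and let $\eta_\varepsilon$ be a smooth probability density supported in $\{|\bx|\le\varepsilon\}$. The function $\psi=c*\eta_\varepsilon+\varepsilon q$ is smooth, has derivatives of polynomial growth, and satisfies
\[
c\le\psi\le c+2\varepsilon q .
\]
For $0\le s\le t$ and an integer $n\ge3$, define
\[
u(\cdot,s)=P_{t-s}\left(\varphi-\varepsilon|\cdot|^2\right)-\int_0^{t-s}P_\tau\psi\dd\tau,\qquad
\Phi(v)=\left(1+\frac vn\right)_+^n,\qquad w=\Phi(u).
\]
By \eqref{eq:backward}, $u\in C^{2,1}$ and $(\partial_s+\cL_\sigma)u=\psi$. Since $\varphi\le-1$ and $\psi\ge0$,
\[
u(\bx,s)\le-1-\varepsilon|\bm{m}_{t-s}(\bx)|^2 .
\]
As $\bm{m}_\tau(\bx)=e^{\tau\bm{A}}\bx+\bm{m}_\tau(\bm{0})$, the right-hand side tends to $-\infty$ as $|\bx|\to\infty$, uniformly in $s\in[0,t]$. The function $\Phi$ is $C^2$ and vanishes on $(-\infty,-n]$. Hence $w$ is in $C^{2,1}$ and has compact support.

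\smallskip\noindent\emph{The square.}
For $v\le-1$ we have
\[
\Phi''(v)=\left(1-\frac1n\right)\left(1+\frac vn\right)_+^{n-2}\ge\left(1+\frac vn\right)_+^{n-1}=\Phi'(v)\ge0 .
\]
Write $\bm{z}=\bm{G}^{1/2}\nabla u$, so that $(\bm{f}_\nu-\bm{f}_\sigma)\cdot\nabla u=2\bm{r}\cdot\bm{z}$. The chain rule and $\psi\ge|\bm{r}|^2$ give
\begin{equation}\label{eq:square}
(\partial_s+\cL_\nu)w=\Phi'(u)\left(\psi+2\bm{r}\cdot\bm{z}\right)+\Phi''(u)|\bm{z}|^2\ge\Phi'(u)|\bm{r}+\bm{z}|^2\ge0 .
\end{equation}
Insert $w$ into \eqref{eq:weak}. Since $\Phi(v)\le e^v$ and $u(\cdot,t)\le\varphi$, we obtain
\[
\Phi(u(\bx_0,0))\le\int\Phi(u(\cdot,t))\dd\nu_t\le\int e^{\varphi}\dd\nu_t .
\]
As $n\to\infty$, the left-hand side tends to $e^{u(\bx_0,0)}$. As $\varepsilon\to0$,
\[
u(\bx_0,0)=\int\left(\varphi-\varepsilon|\bx|^2\right)\dd\sigma_t-\int_0^t\!\!\int\psi\dd\sigma_\tau\dd\tau\;\longrightarrow\;\int\varphi\dd\sigma_t-J_t .
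\]
This proves \eqref{eq:dual}. Proposition~\ref{prop:dual} gives \eqref{eq:KL}, and \eqref{eq:pinsker} then gives \eqref{eq:TV}.

\smallskip\noindent\emph{The rates.}
By \eqref{eq:meancov}, both $\bm{m}_s(\bx_0)-\bx_0$ and $\bm{\Sigma}_s$ are $\mathcal{O}(s)$ as $s\to0$. Thus $\int|\bx-\bx_0|^{2j}\dd\sigma_s=\mathcal{O}(s^j)$ for every $j\ge1$. Since $\bm{r}$ and $\nabla\bm{r}$ vanish at $\bx_0$, the mean value inequality, used once or twice, gives
\[
c(\bx)\le C|\bx-\bx_0|^{2j}\left(1+|\bx-\bx_0|^{2k}\right)
\]
for some $C,k\ge0$. Here $j=1$ in general, and $j=2$ under the assumption on $\nabla^2\bm{f}_\nu$. Therefore $\int c\dd\sigma_s=\mathcal{O}(s^j)$ and $J_t=\mathcal{O}(t^{j+1})$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:KR}}\label{app:KR}

\begin{proof}
Let $U_1,\dots,U_d$ be independent and uniform on $(0,1)$. For a probability measure $\rho$, define $\bm{Z}^\rho$ recursively by $Z_k^\rho=Q_k^\rho(U_k\mid\bm{Z}^\rho_{<k})$. Then
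\begin{equation}\label{eq:threshold}
Z_k^\rho\le a\iff U_k\le F_k^\rho(a\mid\bm{Z}^\rho_{<k}),
\end{equation}
so $\bm{Z}^\rho$ has law $\rho$. Write $\bm{Z}=\bm{Z}^\mu$ and $\bm{Z}^i=\bm{Z}^{\nu_i}$. Since $\mu$ is absolutely continuous, $F_k^\mu(\cdot\mid\bm{Z}_{<k})$ is a.s.\ continuous, and hence $F_k^\mu(Z_k\mid\bm{Z}_{<k})=U_k$. By \eqref{eq:KR}, $T_i(\bm{Z})=\bm{Z}^i$ a.s. We must therefore show that $\E|\bm{Z}^i-\bm{Z}|^2\to0$.

Suppose that $\bm{Z}^i_{<k}\to\bm{Z}_{<k}$ in probability, which is vacuous for $k=1$. Fix $a\in\R$ and a continuous function $\theta:\R^{k-1}\to[0,1]$, and set
\[
D(\rho)\coloneqq\int\left|F_k^\rho(a\mid\bx_{<k})-\theta(\bx_{<k})\right|\dd\rho
=\sup_{|h|\le1}\int h(\bx_{<k})\left(\mathbf{1}_{\{x_k\le a\}}-\theta(\bx_{<k})\right)\dd\rho,
\]
where $h$ ranges over Borel functions. The integrands on the right do not depend on $\rho$ and are bounded by $1$, so $D(\nu_i)\le D(\mu)+2\|\nu_i-\mu\|_{\TV}$. Since $U_k$ is independent of $(\bm{Z}^i_{<k},\bm{Z}_{<k})$, \eqref{eq:threshold} gives
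\begin{align*}
\E\left|\mathbf{1}_{\{Z_k^i\le a\}}-\mathbf{1}_{\{Z_k\le a\}}\right|
&=\E\left|F_k^{\nu_i}(a\mid\bm{Z}^i_{<k})-F_k^\mu(a\mid\bm{Z}_{<k})\right|\\
&\le D(\nu_i)+\E\left|\theta(\bm{Z}^i_{<k})-\theta(\bm{Z}_{<k})\right|+D(\mu).
\end{align*}
The upper limit as $i\to\infty$ is at most $2D(\mu)$. Continuous functions are dense in $L^1$ of a finite Borel measure, so $\theta$ can be chosen to make $D(\mu)$ arbitrarily small. The left-hand side thus tends to $0$ for every $a$. Integrating it against $\mathrm{d}a/(1+a^2)$ and using dominated convergence, we get $\E|\arctan Z_k^i-\arctan Z_k|\to0$. Hence $Z_k^i\to Z_k$ in probability, and by induction $\bm{Z}^i\to\bm{Z}$ in probability.

We finish with the usual Riesz-Scheff\'e argument. The nonnegative variables $2|\bm{Z}^i|^2+2|\bm{Z}|^2-|\bm{Z}^i-\bm{Z}|^2$ converge in probability to $4|\bm{Z}|^2$. Fatou's lemma and the convergence of the second moments give
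\[
4\E|\bm{Z}|^2\le4\E|\bm{Z}|^2-\limsup_{i\to\infty}\E|\bm{Z}^i-\bm{Z}|^2,
\]
so the upper limit is $0$.
\end{proof}

\end{document}
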